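\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\M}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\sfb}{\mathsf{b}}
\newcommand{\fro}[1]{\|#1\|_{\mathsf{F}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}{Algorithm}

\begin{document}

\title[Change-point localization by approximate MM]{A short proof of
change-point localization for the approximate MM algorithm in Gaussian
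graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Change-points, Gaussian graphical models, proximal gradient,
coordinatewise minima}

\begin{abstract}
The approximate majorize-minimize (MM) algorithm of Atchad\'e and Bybee fits a
Gaussian graphical model with $p$ nodes and one change-point. Their main
theorem says that, with high probability, its iterates end up within
$O(\log p)$ of the true change-point. We give a short, self-contained proof.
The limit points of the algorithm are coordinatewise minima of the penalized
negative log-likelihood, and one identity for the Kullback--Leibler divergence
localizes all such minima at once. The hypotheses are weaker than the original
ones. The constant printed in the original theorem lacks a variance factor, and
we show by example that the statement is false without it. We prove the
corrected statement, which contains the printed bound whenever the variances
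are at most $2$.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A Gaussian graphical model describes a network of $p$ variables through the
non-zero entries of a precision matrix. When the variables are recorded at $T$
successive times, the network may switch at an unknown time $\tau_\star$.
Estimating $\tau_\star$ by an exhaustive search of the penalized likelihood
costs two graphical lasso fits for each candidate time. Atchad\'e and Bybee
\cite{AB} proposed instead to alternate a single proximal gradient step in the
two precision matrices with an exact minimization in the change-point. Their
main result, \cite[Theorem 8]{AB}, places the iterates eventually within
$O(\log p)$ of $\tau_\star$. (A journal version appeared as \cite{BA}. All our
references and comments concern the arXiv version.)

Related guarantees are available for other procedures. Roy, Atchad\'e and
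Michailidis \cite{RAM} treat the global optimizer of a profile
pseudo-likelihood in discrete Markov random fields. Gibberd and Roy \cite{GR}
treat a group-fused graphical lasso. Kaul et al.\ \cite{KZTM} obtain a rate
without logarithms, and a limit law, for a plug-in least squares estimator.
These results do not concern the iterates of the algorithm of \cite{AB}, and we
know of no proof of its localization other than the one by its authors.

That proof has three parts. First, the iterates are shown to track a moving
graphical lasso solution, by means of two-sided spectral bounds and a
contraction inequality quoted from \cite{AMC}. Second, error rates for that
solution are derived from a quoted cone condition. Third, a containment
assumption is verified on a neighborhood of each solution. This last part
expands the likelihood around an estimated precision matrix, and so it requires
perturbation bounds for a matrix inverse, separate control of the penalty, and
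the analysis of a quadratic inequality involving condition numbers.

Two observations remove most of this work. The first is that the change-point
ranges over a finite set, so that only limit points of the algorithm matter. At
a limit point, replacing any one of the three parameters by its true value
cannot lower the objective. These three comparisons are all that we use, and no
tracking, contraction or containment argument is needed. The second observation
is that the likelihood should be expanded around the \emph{true} precision
matrix. The estimation error and the variation of the penalty then appear as a
single quantity, the bracket in \eqref{eq:key} below, and the basic inequality
of the lasso bounds exactly this quantity in one line. No inverse is perturbed,
and no condition number enters.

The statement itself needs a correction. The constant $C_0$ printed in
\cite[Theorem 8]{AB} changes with the units in which the data are measured, and
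with this constant the theorem is false in general. We prove it with the
missing variance factor restored. Remarks \ref{rem:conv}, \ref{rem:hyp} and
\ref{rem:const} compare the two statements precisely.

The individual tools are known. Passing to limit points is standard for block
descent methods \cite{Tseng,RHL}, and the idea of proving a statistical bound
for all stationary points at once is familiar from \cite{LW}. The basic
inequality is known to give the graphical lasso both a fast rate
\cite{RBLZ,JvdG} and a slow rate in Kullback--Leibler loss \cite{ZL}. Our
deviation bound follows \cite{BL,LM}. From \cite{AB} we keep the lower
eigenvalue bound on the iterates (see also \cite{Rolfs,AMC}), the integral
formula behind Lemma \ref{lem:K}, and the final union bound over the distance
to $\tau_\star$. Everything needed for the theorem is proved below.

Section \ref{sec:method} states the results, Section \ref{sec:example} gives
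the counterexample, and Section \ref{sec:proofs} contains the proofs of the
theorems.

We use the following notation. The symmetric $p\times p$ matrices form the
space $\M_p$, with inner product $\ip{A}{A'}=\Tr(AA')$, and $\M_p^+$ is the
cone of positive definite ones. The norms $\|\cdot\|_1$, $\fro{\cdot}$ and
$\|\cdot\|_\infty$ are the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms of the
$p^2$ entries. The spectral norm is $\|\cdot\|_2$, and $\succeq$ is the
semidefinite order. Finally $x_+=\max(x,0)$.

\section{Locating a single change-point}\label{sec:method}

We observe $X^{(1)},\dots,X^{(T)}\in\mathbb{R}^p$ and search over
$\cT\eqdef\{n_0,\dots,T-n_0\}$, where $1\le n_0\le T/2$. A time $\tau\in\cT$
splits the sample into parts of sizes $n_{1,\tau}=\tau$ and
$n_{2,\tau}=T-\tau$. Let $S_1(\tau)$ and $S_2(\tau)$ be the averages of
$X^{(t)}X^{(t)\prime}$ over $t\le\tau$ and over $t>\tau$. Given
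$\alpha\in[0,1)$ and numbers $\lambda_{j,\tau}>0$, set
\begin{gather*}
\ell(\theta;S)\eqdef-\log\det\theta+\ip{\theta}{S},\qquad
\wp(\theta)\eqdef\alpha\|\theta\|_1+\frac{1-\alpha}{2}\fro{\theta}^2,\\
g_{j,\tau}(\theta)\eqdef\frac{n_{j,\tau}}{2T}\,\ell(\theta;S_j(\tau)),\qquad
\phi_{j,\tau}\eqdef g_{j,\tau}+\lambda_{j,\tau}\wp .
\end{gather*}
The objective is
\[
\cH(\tau|\theta_1,\theta_2)\eqdef\phi_{1,\tau}(\theta_1)+\phi_{2,\tau}(\theta_2),
\qquad \tau\in\cT,\quad \theta_1,\theta_2\in\M_p^+ .
\]
Let $\Prox_\gamma(A)$ be the minimizer over $\M_p$ of
$u\mapsto\gamma\wp(u)+\frac12\fro{u-A}^2$. It is obtained by soft-thresholding
the entries of $A$ at $\alpha\gamma$ and dividing by $1+(1-\alpha)\gamma$, so
it is continuous in $A$.

\begin{algorithm}[Approximate MM algorithm of \cite{AB}]\label{algo}
Choose $\gamma>0$, $\tau^{(0)}\in\cT$ and
$\theta_1^{(0)},\theta_2^{(0)}\in\M_p^+$. For $k\ge0$:
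\begin{enumerate}
\item for $j=1,2$, set
\[
\theta_j^{(k+1)}=\Prox_{\gamma\lambda_{j,\tau^{(k)}}}
\Big(\theta_j^{(k)}-\gamma\nabla g_{j,\tau^{(k)}}(\theta_j^{(k)})\Big);
\]
\item let $\tau^{(k+1)}$ be any minimizer over $\cT$ of
$\cH(\cdot|\theta_1^{(k+1)},\theta_2^{(k+1)})$.
\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem:conv}
In two places the definitions of \cite{AB} disagree with its proofs, and we
follow the proofs. First,
$\nabla g_{j,\tau}(\theta)=\frac{n_{j,\tau}}{2T}(S_j(\tau)-\theta^{-1})$. The
factor $n_{j,\tau}/2T$ is absent from the display of \cite[Algorithm 2]{AB},
but it is present in the recursion analyzed in \cite[Section 4.1]{AB}. Without
it, Step (1) is not a proximal gradient step for $\phi_{j,\tau}$, and our
theorems do not address that variant. Second, \cite{AB} defines the inner
product and the $\ell_1$ norm as sums over the upper triangle, while its
gradient formula and its Section 4.2 use the trace inner product. We sum over
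all entries throughout.
\end{remark}

As in \cite{AB}, put
\[
\bar\lambda_j\eqdef\max_{\tau\in\cT}\lambda_{j,\tau},\qquad
\mu_j\eqdef\max_{\tau\in\cT}\Big[\tfrac12\|S_j(\tau)\|_2+\alpha p\lambda_{j,\tau}\Big],
\]
and let $\sfb_j$ be the positive solution of
\begin{equation}\label{eq:b}
(1-\alpha)\bar\lambda_j\sfb_j^2+\mu_j\sfb_j=\frac{n_0}{2T}.
\end{equation}
We call $(\tau,\theta_1,\theta_2)$ a \emph{coordinatewise minimum} if $\tau$
minimizes $\cH(\cdot|\theta_1,\theta_2)$ over $\cT$ and each $\theta_j$
minimizes $\phi_{j,\tau}$ over $\M_p^+$. Our first result holds for arbitrary
data.

\begin{theorem}\label{thm:limit}
Suppose that $0<\gamma\le\sfb_j^2$ and $\theta_j^{(0)}\succeq\sfb_jI$ for
$j=1,2$. Then $\theta_j^{(k)}\succeq\sfb_jI$ for all $k$, and every value taken
infinitely often by $\tau^{(k)}$ is the first component of a coordinatewise
minimum.
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:limit}.
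\end{proof}

Now let the observations be independent, with law
$\mathbf{N}(0,\Sigma_{\star,1})$ for $t\le\tau_\star$ and
$\mathbf{N}(0,\Sigma_{\star,2})$ for $t>\tau_\star$, where $\tau_\star\in\cT$
and $\Sigma_{\star,1}\neq\Sigma_{\star,2}$ are positive definite. Let $s_j$ be
the number of non-zero entries of $\theta_{\star,j}\eqdef\Sigma_{\star,j}^{-1}$,
and set
\[
\Delta\eqdef\theta_{\star,2}-\theta_{\star,1},\qquad d\eqdef\fro{\Delta},\qquad
B_j\eqdef\|\theta_{\star,j}\|_2,\qquad B\eqdef B_1\vee B_2 .
\]
Let $\bar\kappa$ and $\underline\kappa$ be the largest and smallest values of
$u'\Sigma_{\star,j}u$ over $j=1,2$ and unit vectors $u$ with at most two
non-zero entries. Let $v$ be the largest variance, that is, the largest
diagonal entry of $\Sigma_{\star,1}$ and $\Sigma_{\star,2}$. Then
$\bar\kappa\ge v\ge1/B_j$. The regularization parameters are
\begin{equation}\label{eq:lambda}
\lambda_{j,\tau}=\frac{n_{j,\tau}\,\rho_{j,\tau}}{\alpha T},
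\qquad\text{where}\quad
\rho_{j,\tau}\eqdef\bar\kappa\sqrt{\frac{48\log(pT)}{n_{j,\tau}}}.
\end{equation}
We assume, for $j=1,2$ and all $\tau\in\cT$, that
\begin{gather}
(1-\alpha)\|\theta_{\star,j}\|_\infty\le\alpha,\label{eq:alpha}\\
\frac{(\tau-\tau_\star)_+}{\tau}\|\Sigma_{\star,2}-\Sigma_{\star,1}\|_\infty
\le\frac{\rho_{1,\tau}}{2},\qquad
\frac{(\tau_\star-\tau)_+}{T-\tau}\|\Sigma_{\star,2}-\Sigma_{\star,1}\|_\infty
\le\frac{\rho_{2,\tau}}{2},\label{eq:bias}\\
\rho_{j,\tau}\le\min\left(\frac{1}{1280\sqrt{s_j}\,B_j},\;
\frac{d}{5120\,s_jB_j^2},\;
\frac{d^2}{400B^2\|\theta_{\star,j}\|_1}\right).\label{eq:size}
\end{gather}

\begin{remark}\label{rem:hyp}
These conditions follow from the hypotheses (5)--(10) of \cite[Theorem 8]{AB}.
Our \eqref{eq:lambda}, \eqref{eq:alpha} and \eqref{eq:bias} are their (5), (6)
and (8). Their (7), a lower bound on $n_{j,\tau}/\log(pT)$ in terms of
$\theta_{\star,1},\theta_{\star,2}$, is not needed. To obtain \eqref{eq:size},
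write $b_j=\lambda_{\min}(\theta_{\star,j})$, $b=b_1\wedge b_2$,
$u_j=\|\theta_{\star,j}\|_1/\sqrt{s_j}$ and $A_2=320\sqrt{48}$. Their (9)
bounds $r_{j,\tau}=320\rho_{j,\tau}\sqrt{s_j}B_j^2$ by several positive
functions of $\theta_{\star,1},\theta_{\star,2}$. It includes
\[
r_{j,\tau}\le\frac{b_j}{4},\qquad
r_{j,\tau}\le\frac{d}{2(1+8\sqrt{s_1\vee s_2})},\qquad
r_{j,\tau}\le A_2\Big(\frac bB\Big)^4u_j .
\]
The first two of these give the first two bounds in \eqref{eq:size}. Their (10)
reads
\begin{equation}\label{eq:AB10}
8A_2(b_j/B_j)^2u_j\le d,\qquad j=1,2.
\end{equation}
Together with the third inequality it gives the last bound in \eqref{eq:size}:
\[
\rho_{j,\tau}\|\theta_{\star,j}\|_1=\frac{r_{j,\tau}u_j}{320B_j^2}
\le\frac{A_2b^4u_j^2}{320B^4B_j^2}
\le\frac{B_j^2d^2}{20480A_2B^4}\le\frac{d^2}{400B^2}.
\]
We also drop the upper bound that \cite{AB} imposes on the eigenvalues of
$\theta_j^{(0)}$.
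\end{remark}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:lambda}--\eqref{eq:size}, and set
\[
C_\star\eqdef\frac{\fro{\Delta}^4}{32\,v^2B^4\|\Delta\|_1^2}.
\]
With probability at least $1-\frac{4}{pT}-\frac{4}{p^2(1-e^{-C_\star})}$, every
coordinatewise minimum $(\tau,\theta_1,\theta_2)$ satisfies
$|\tau-\tau_\star|\le4\log(p)/C_\star$. On the same event, every run of
Algorithm \ref{algo} with $0<\gamma\le\sfb_1^2\wedge\sfb_2^2$ and
$\theta_j^{(0)}\succeq\sfb_jI$, $j=1,2$, satisfies
\[
\limsup_{k\to\infty}\big|\tau^{(k)}-\tau_\star\big|\le\frac{4}{C_\star}\log(p).
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:proof:main}.
\end{proof}

\begin{remark}\label{rem:const}
The conclusion printed in \cite[Theorem 8]{AB} is
\begin{equation}\label{eq:printed}
\PP\Big(\limsup_{k\to\infty}|\tau^{(k)}-\tau_\star|\le\frac{4\log p}{C_0}\Big)
\ge1-\frac{8}{pT}-\frac{4}{p^2(1-e^{-C_0})},
\end{equation}
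where
\[
C_0=\min\left[\frac{\fro{\Delta}^4}{128B^4\|\Delta\|_1^2},\,
\Big(\frac{\underline\kappa}{\bar\kappa}\Big)^4\right].
\]
A larger constant improves both the radius and the probability. If $v\le2$, for
instance if the variables have unit variance, then $C_\star\ge C_0$ and Theorem
\ref{thm:main} implies \eqref{eq:printed}. In general the first term of $C_0$
should have a factor $\bar\kappa^2$ in its denominator. The scale $\bar\kappa$
is present in the deviation bound \cite[Lemma 12]{AB} and is lost at the end of
\cite[Section 4.3]{AB}. Since $v\le\bar\kappa$, our $C_\star$ is always at
least four times the constant so corrected.

A global minimizer of $\cH$ is a coordinatewise minimum, so Theorem
\ref{thm:main} also covers the exhaustive search.
\end{remark}

\section{A counterexample to the printed constant}\label{sec:example}

This section is not used in the proofs. It shows that the correction in Remark
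\ref{rem:const} cannot be avoided.

\begin{proposition}
There is a model that satisfies the hypotheses of \cite[Theorem 8]{AB} and for
which \eqref{eq:printed} fails.
\end{proposition}
\begin{proof}
Take $p=10$, $\alpha=1/2$, $a=10^5$ and $c=10^{-13}$. Let $J$ be the rank-one
projection whose entries all equal $1/10$, and put
\[
\theta_{\star,1}=c\,(I+(a-1)J),\qquad \theta_{\star,2}=c\,(I+aJ).
\]
For even $T$ let $n_0=T/2-24$, and consider the two models
$\tau_\star=T/2\pm24$. In the notation of Remark \ref{rem:hyp} we have
$b_j=d=c$, $\|\Delta\|_1=10c$, $s_j=100$ and $u_j=B_j=c(a+j-1)$. So
\eqref{eq:alpha} holds, and \eqref{eq:AB10} holds because $a\ge8A_2$. As
$T\to\infty$ we have $|\tau-\tau_\star|\le48$ and $n_{j,\tau}\sim T/2$ on
$\cT$. Hence conditions (7)--(9) of \cite{AB} hold in both models for large $T$.

The first term of $C_0$ equals $1/(12800\,c^2(a+1)^4)>1$. Moreover
$I\succeq c\Sigma_{\star,j}\succeq I-J$, and $u'Ju\le1/5$ for unit vectors with
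at most two non-zero entries. Thus $\underline\kappa/\bar\kappa\ge0.8$ and
$C_0>0.4$. For large $T$, \eqref{eq:printed} would therefore give
$\limsup_k|\tau^{(k)}-\tau_\star|<24$ with probability above $0.85$ in each
model.

The two models have the same $\cT$, $\alpha$ and $\lambda_{j,\tau}$. Choose the
step-size, the initial values and the tie-breaking rule without reference to
$\tau_\star$, for example $\gamma=\sfb_1^2\wedge\sfb_2^2$,
$\theta_j^{(0)}=\sfb_jI$, $\tau^{(0)}=T/2$ and the smallest minimizer. The
iterates are then the same function of the data in both models, and the two
events $\{\limsup_k|\tau^{(k)}-(T/2\pm24)|<24\}$ are disjoint. So the two laws
of the data would be at total variation distance at least $0.7$. But they
differ in only $48$ observations, and their Kullback--Leibler divergence, in
one order, is
\[
\mathrm{KL}=24\big(a^{-1}-\log(1+a^{-1})\big)\le12/a^2 .
\]
By Pinsker's inequality the distance is at most $\sqrt{\mathrm{KL}/2}<0.01$, a
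contradiction.
\end{proof}

The argument applies to any estimator. In particular it does not depend on
which form of the recursion in Remark \ref{rem:conv} is used.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:limit}}\label{sec:proof:limit}

For $\theta,\vartheta\in\M_p^+$ let
$K(\theta,\vartheta)\eqdef\ell(\theta;\vartheta^{-1})-\ell(\vartheta;\vartheta^{-1})$,
which equals
$2\,\mathrm{KL}(\mathbf{N}(0,\vartheta^{-1})\,\|\,\mathbf{N}(0,\theta^{-1}))$.
Since $\ell$ is affine in $S$,
\begin{equation}\label{eq:id}
\ell(\theta;S)-\ell(\vartheta;S)=K(\theta,\vartheta)+\ip{S-\vartheta^{-1}}{\theta-\vartheta}.
\end{equation}
Both theorems rest on this identity and on the following bounds.

\begin{lemma}\label{lem:K}
For $\theta,\vartheta\in\M_p^+$,
\[
\frac{\fro{\theta-\vartheta}^2}{2\|\vartheta\|_2\,(\|\theta\|_2\vee\|\vartheta\|_2)}
\le K(\theta,\vartheta)\le
\frac{\fro{\theta-\vartheta}^2}{2\,(\lambda_{\min}(\theta)\wedge\lambda_{\min}(\vartheta))^2}.
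\]
\end{lemma}
\begin{proof}
With $D=\theta-\vartheta$ and $\vartheta_z=\vartheta+zD$,
\[
\frac{\mathrm{d}}{\mathrm{d}z}K(\vartheta_z,\vartheta)
=\ip{\vartheta^{-1}-\vartheta_z^{-1}}{D}
=z\,\fro{\vartheta^{-1/2}D\vartheta_z^{-1/2}}^2 .
\]
For $z\in[0,1]$ the eigenvalues of $\vartheta_z$ lie between
$\lambda_{\min}(\theta)\wedge\lambda_{\min}(\vartheta)$ and
$\|\theta\|_2\vee\|\vartheta\|_2$. Integrating over $[0,1]$ gives both bounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
Fix $j$ and $\tau$, drop them from the notation, and let
$w=n_{j,\tau}/2T\in[n_0/2T,1/2]$. Step (1) sends a matrix $\theta\succeq\sfb I$
to the minimizer $\theta^+$ of
\begin{equation}\label{eq:surrogate}
u\mapsto w\ip{S-\theta^{-1}}{u-\theta}+\frac{1}{2\gamma}\fro{u-\theta}^2+\lambda\wp(u).
\end{equation}
The optimality condition gives a symmetric $Z$ with $\|Z\|_\infty\le1$, hence
$\|Z\|_2\le p$, such that
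\[
(1+\gamma(1-\alpha)\lambda)\,\theta^+=\theta+\gamma w\theta^{-1}-\gamma(wS+\alpha\lambda Z).
\]
The function $x\mapsto x+\gamma w/x$ increases on $[\sfb,\infty)$. So the
eigenvalues of the right side are at least $\sfb+\gamma(w/\sfb-\mu)$, which by
\eqref{eq:b} is at least $(1+\gamma(1-\alpha)\bar\lambda)\sfb$. Thus
$\theta^+\succeq\sfb I$, and the first claim follows by induction.

Compare the values of \eqref{eq:surrogate} at $\theta^+$ and at $\theta$. By
\eqref{eq:id}, Lemma \ref{lem:K} and $\gamma\le\sfb^2$,
\[
\phi(\theta^+)-\phi(\theta)\le wK(\theta^+,\theta)-\frac{\fro{\theta^+-\theta}^2}{2\gamma}
\le-\frac{\fro{\theta^+-\theta}^2}{4\gamma}.
\]
Step (2) does not increase $\cH$ either. Also
$\phi(\theta)\ge\frac12(1-\alpha)\lambda\fro{\theta}^2-wp\log\fro{\theta}$, so
$\cH$ is bounded below and has bounded sublevel sets. Hence the iterates are
bounded, and $\theta_j^{(k+1)}-\theta_j^{(k)}\to0$.

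If $\tau^{(k)}=\tau$ infinitely often, take a subsequence of these indices
along which $\theta_j^{(k)}\to\theta_j\succeq\sfb_jI$ for $j=1,2$. Passing to
the limit in Step (2) shows that $\tau$ minimizes
$\cH(\cdot|\theta_1,\theta_2)$. Passing to the limit in Step (1) shows that
$\theta_j^+=\theta_j$. By \eqref{eq:surrogate} this means that
$0\in\nabla g_{j,\tau}(\theta_j)+\lambda_{j,\tau}\partial\wp(\theta_j)$, so
$\theta_j$ minimizes the convex function $\phi_{j,\tau}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof:main}

The only probabilistic input is a Chernoff bound.

\begin{lemma}\label{lem:dev}
Let $S$ be the average of $XX'$ over $N$ independent centered Gaussian vectors
$X\in\mathbb{R}^p$, not necessarily identically distributed, whose coordinates
have variance at most $v$. Then for $x>0$,
\[
\PP\big(\|S-\PE S\|_\infty>vx\big)\le2p^2\exp\Big(-\frac{Nx^2}{4(1+x)}\Big).
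\]
\end{lemma}
\begin{proof}
For a standard normal $\xi$ and $|z|<1/2$,
\[
\log\PE e^{z(\xi^2-1)}=\sum_{n\ge2}\frac{(2z)^n}{2n}\le\frac{z^2}{1-2|z|}.
\]
Write $X_iX_l=U_+^2-U_-^2$, where the variances of $U_\pm=(X_i\pm X_l)/2$ sum
to at most $v$. Then $Y=(X_iX_l-\PE X_iX_l)/v$ is a convex combination of
$\xi_+^2-1$, $1-\xi_-^2$ and $0$, with $\xi_\pm$ standard normal. By convexity
of the exponential, $\log\PE e^{zY}$ obeys the same bound. Apply the
exponential Markov inequality to the sum of the $N$ terms with
$z=\pm x/(2+2x)$, and add over the two signs and the $p^2$ entries.
\end{proof}

Condition \eqref{eq:alpha} forces $\alpha>0$. With $P\eqdef\wp/\alpha$, the
choice \eqref{eq:lambda} reads
\begin{equation}\label{eq:phi}
2T\phi_{j,\tau}(\theta)=n_{j,\tau}\big[\ell(\theta;S_j(\tau))+2\rho_{j,\tau}P(\theta)\big].
\end{equation}

\begin{lemma}\label{lem:basic}
Assume \eqref{eq:lambda}, \eqref{eq:alpha} and \eqref{eq:size}. If
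$\|S_j(\tau)-\Sigma_{\star,j}\|_\infty\le\rho_{j,\tau}$ and
$\phi_{j,\tau}(\theta)\le\phi_{j,\tau}(\theta_{\star,j})$, then
\[
K(\theta,\theta_{\star,j})+\rho_{j,\tau}P(\theta)\le0.01\,\frac{d^2}{B^2},\qquad
\|\theta\|_2\le1.01B,\qquad
\|\theta-\theta_{\star,j}\|_1\le0.015\,d .
\]
\end{lemma}
\begin{proof}
Write $\rho=\rho_{j,\tau}$, $D=\theta-\theta_{\star,j}$ and
$K=K(\theta,\theta_{\star,j})$. By \eqref{eq:id} and \eqref{eq:phi}, the
hypotheses give the basic inequality
\begin{equation}\label{eq:basic}
K+2\rho P(\theta)\le\rho\|D\|_1+2\rho P(\theta_{\star,j}).
\end{equation}
We have $\|D\|_1\le P(\theta)+\|\theta_{\star,j}\|_1$, and
$P(\theta_{\star,j})\le\frac32\|\theta_{\star,j}\|_1$ by \eqref{eq:alpha}. So
$K+\rho P(\theta)\le4\rho\|\theta_{\star,j}\|_1$, and \eqref{eq:size} gives the
first claim.

Next, $P$ is the sum over the entries of the convex function
$x\mapsto|x|+\frac{1-\alpha}{2\alpha}x^2$. At a zero entry of
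$\theta_{\star,j}$ its increment is at least $|D_{il}|$. At each of the $s_j$
other entries its slope lies in $[-2,2]$ by \eqref{eq:alpha}, so its increment
is at least $-2|D_{il}|$. Hence
$P(\theta)-P(\theta_{\star,j})\ge\|D\|_1-3\sqrt{s_j}\fro{D}$. Now
\eqref{eq:basic} and Lemma \ref{lem:K} give
\[
\frac{\fro{D}^2}{2B_j(B_j+\fro{D})}+\rho\|D\|_1\le6\rho\sqrt{s_j}\,\fro{D}.
\]
Keeping the first term on the left, we get $\fro{D}\le\eta(B_j+\fro{D})$, where
$\eta=12\rho\sqrt{s_j}B_j\le1/101$ by \eqref{eq:size}. So
$\fro{D}\le1.01\eta B_j\le0.01B_j$, which gives the second claim. Keeping the
second term, we get
$\|D\|_1\le6\sqrt{s_j}\fro{D}\le73\rho s_jB_j^2\le0.015\,d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Set $q=d^2/(vB^2\|\Delta\|_1)$, so that $C_\star=q^2/32$. Let $\cE$ be the
event that $\|S_j(\tau)-\Sigma_{\star,j}\|_\infty\le\rho_{j,\tau}$ for $j=1,2$
and all $\tau\in\cT$. For $\tau\ne\tau_\star$ let $\bar S_\tau$ be the average
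of $X^{(t)}X^{(t)\prime}$ over
$\tau\wedge\tau_\star<t\le\tau\vee\tau_\star$, and let
$W_\tau=\bar S_\tau-\PE\bar S_\tau$. We claim that on $\cE$, every
coordinatewise minimum $(\tau,\theta_1,\theta_2)$ with $\tau\neq\tau_\star$
satisfies
\begin{equation}\label{eq:claim}
\|W_\tau\|_\infty>0.45\,vq .
\end{equation}

Reversing time exchanges the indices $1$ and $2$, so we may assume that
$m=\tau-\tau_\star>0$. Moving the split from $\tau_\star$ to $\tau$ transfers
$m$ observations from $\theta_2$ to $\theta_1$. In \eqref{eq:phi} the
coefficient $2n_{j,\tau}\rho_{j,\tau}$ of $P$ is proportional to
$\sqrt{n_{j,\tau}}$. So this move raises the coefficient of $P(\theta_1)$, and
by concavity of the square root it lowers that of $P(\theta_2)$ by at most
$m\rho_{2,\tau}$. Using \eqref{eq:id} twice with $\vartheta=\theta_{\star,2}$,
we obtain
\begin{align}
0&\ge\frac{2T}{m}\big[\cH(\tau|\theta_1,\theta_2)-\cH(\tau_\star|\theta_1,\theta_2)\big]
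\ge\ell(\theta_1;\bar S_\tau)-\ell(\theta_2;\bar S_\tau)-\rho_{2,\tau}P(\theta_2)\notag\\
&=K(\theta_1,\theta_{\star,2})
-\big[K(\theta_2,\theta_{\star,2})+\rho_{2,\tau}P(\theta_2)\big]
+\ip{W_\tau}{\theta_1-\theta_2}.\label{eq:key}
\end{align}
Lemma \ref{lem:basic} applies to $\theta_1$ and to $\theta_2$. It bounds the
bracket by $0.01d^2/B^2$. It also gives
\[
\|\theta_1-\theta_2\|_1\le1.03\|\Delta\|_1,\qquad
\fro{\theta_1-\theta_{\star,2}}\ge0.985\,d,\qquad
\|\theta_1\|_2\le1.01B .
\]
By Lemma \ref{lem:K} the last two inequalities imply
$K(\theta_1,\theta_{\star,2})\ge0.48d^2/B^2$. So \eqref{eq:key} yields
$1.03\|\Delta\|_1\|W_\tau\|_\infty\ge0.47d^2/B^2$, which proves
\eqref{eq:claim}.

It remains to bound two probabilities. Since
$d^2\le\|\Delta\|_\infty\|\Delta\|_1$ and
$\|\Delta\|_\infty\le\|\Delta\|_2\le B$, we have $q\le1/(vB)\le1$. As
$0.45^2/(4\cdot1.45)>1/32$, Lemma \ref{lem:dev} shows that for a fixed $\tau$
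the inequality \eqref{eq:claim} has probability at most
$2p^2e^{-C_\star|\tau-\tau_\star|}$. The probability that it holds for some
$\tau$ with $|\tau-\tau_\star|>4\log(p)/C_\star$ is therefore at most
\[
4p^2\sum_{m>4\log(p)/C_\star}e^{-C_\star m}\le\frac{4}{p^2(1-e^{-C_\star})}.
\]

As for $\cE$, condition \eqref{eq:bias} says that
$\|\PE S_j(\tau)-\Sigma_{\star,j}\|_\infty\le\rho_{j,\tau}/2$. Let
\[
x=\frac{\rho_{j,\tau}}{2\bar\kappa}=\sqrt{\frac{12\log(pT)}{n_{j,\tau}}},
\]
so that $vx\le\rho_{j,\tau}/2$. From \eqref{eq:size} and $\bar\kappa B_j\ge1$
we get $x\sqrt{s_j}\le1/2560$. In particular $x\le1/5$ and $s_j\le T$. The
diagonal of $\theta_{\star,j}$ is positive, so $p\le s_j\le T$. Lemma
\ref{lem:dev} and a union bound over the at most $2T$ pairs $(j,\tau)$ give
\[
\PP(\cE^c)\le4Tp^2(pT)^{-5/2}=\frac{4}{pT}\sqrt{\frac pT}\le\frac{4}{pT}.
\]

This proves the statement on coordinatewise minima. Finally, $\cT$ is finite,
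so from some index on $\tau^{(k)}$ takes only values that it takes infinitely
often. Theorem \ref{thm:limit} then gives the statement on the iterates.
\end{proof}

\end{document}
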